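# NECESSITY OF ASYMPTOTIC NORMALITY FOR HALF-SAMPLE AND BOOTSTRAP METHODS IN I.I.D. SAMPLES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $\hat\theta$ be an arbitrary real estimator based on i.i.d. observations, and let the distribution of $\hat\theta-\theta$ be estimated by the resampling distribution of $\hat\theta^*-\hat\theta$. It is shown that if Efron's bootstrap, the half-sample method or Hartigan's subsample method is consistent in the Kolmogorov distance, then $\hat\theta$ is asymptotically normal, possibly degenerate. No smoothness, moments, rate or limit law is assumed. When a limit law exists, the half-sample method is consistent if and only if the estimator and its half-sample value have matching linear representations satisfying Lindeberg's condition. The bootstrap does not need linearity, but it needs a linear part carrying at least $4-e-2/e\approx0.546$ of the asymptotic variance. If the resampling distribution merely has a nonrandom normal limit with variance $v$, then the estimator, centered at its median, has only normal limits. Their variance is at most $v$ for half-samples and at most $(e-1)v$ for the bootstrap. The constants are sharp, and the variance bounds also hold for independent observations that are not identically distributed.

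*Key words and phrases:* Half-sample method, bootstrap, necessary conditions, asymptotic linearity, heterogeneity factor, second order Poincaré inequality.

## 1. Introduction

The subsample method of Hartigan (1969) and the bootstrap of Efron (1979) can be applied to any estimator, but their justification usually begins with a linear approximation. Wu (1990) treated subsample histograms in this way. Babu (1992) obtained such an approximation for half-sample quantiles, and advocated half-samples as a general method which remains usable in situations where the jackknife or the bootstrap fails. He also found that, for quantiles of heterogeneous data, the method errs on the conservative side. Two questions arise. For exactly which estimators is the method consistent? And is the conservative behavior a property of the method itself?

The necessity results known to us assume a form for the statistic or for the model. For the sample mean, bootstrap consistency requires a normal limit; see Athreya (1987), Giné and Zinn (1989) and Hall (1990). Mammen (1992) proved this for triangular arrays of linear statistics, and Giné and Zinn (1990) proved the analogue for empirical processes. Dümbgen (1993) and Fang and Santos (2019) dealt with directionally differentiable functions of asymptotically Gaussian estimators, and Beran (1997) with locally asymptotically normal parametric models. Hartigan (1975) characterized joint asymptotic normality of a statistic and its subsample values, and Shao and Wu (1989) gave conditions for the consistency of subsample variance estimators.

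Elsewhere, failure has been established one problem at a time. Examples are extremes (Bickel and Freedman (1981)), parameters on a boundary (Andrews (2000)), the maximum score estimator (Abrevaya and Huang (2005)) and the Grenander estimator (Sen *et al.* (2010)).

In Section 3 it is shown that, for i.i.d. data, consistency of any of these methods forces asymptotic normality, whatever the estimator may be. Section 4 gives a sharp inequality between the true and the resampling variances. In Section 5 the estimators for which the half-sample method is consistent are characterized, and a necessary share of linearity is found for the bootstrap. Section 6 contains examples showing that the constants are sharp and that two of the hypotheses cannot be dropped.

The results concern unstudentized differences centered at the estimate. They do not apply to schemes which use the whole sample in computing $\hat\theta^*$. Nor do they apply to rescaled subsamples of size $o(n)$, which can estimate non-normal limits (Politis and Romano (1994), Bickel *et al.* (1997)).

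The main argument is the following. Deleting an observation is the same as conditioning the resample to avoid it. Hence the matrix of second order deletion differences of $\log E^*e^{z\hat\theta^*}$ is essentially a covariance matrix with its diagonal removed, and so is bounded below. If the resampling distribution is nonrandom apart from its location, this matrix is approximately linear in $z$. It must then be negligible, and this implies normality. The details are in the Appendix.

## 2. Description of the resampling methods

For each $n$, let $X_1,\dots,X_n$ be independent random elements of a Borel space. The space, the distributions, the parameter and all the functions below may depend on $n$. A *statistic* is any real measurable function of the data.

A *scheme with fraction* $\lambda\in(0,1)$ is a random set $S\subset\{1,\dots,n\}$ which is independent of the data, is uniformly distributed given its size, and satisfies $|S|/n\to\lambda$ in probability. A *resampled value* is a real random variable whose conditional distribution, given $S$ and the data, depends only on $S$ and $(X_i)_{i\in S}$. Conditional probability and expectation given the data are written $P^*$ and $E^*$.

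By the *i.i.d. case* we mean that the $X_i$ are identically distributed and that this conditional distribution depends only on the unordered values $X_i$, $i\in S$. The following schemes have the latter property.

(a) Let $\hat\theta^*$ be an estimator computed from the observations in $S$, taken in random order. The half-sample method has $|S|=[n/2]$, and Hartigan's method has $S$ uniform on all subsets. In both cases $\lambda=1/2$. Subsamples of size $[\lambda n]$ give the other fractions.

(b) For the bootstrap, let $S$ be the set of indices drawn at least once. Given $S$, the multiplicities and the order of the draws are auxiliary randomness. Here $\lambda=1-e^{-1}$.

No relation between the formulas for $\hat\theta$ and $\hat\theta^*$ is required. In particular, ties in a bootstrap sample may be handled in any manner.

Let $\kappa_n\to\kappa\in(0,\infty)$. The method is *consistent in the Kolmogorov distance* if

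$$\sup_x\left|P^*(\kappa_n(\hat\theta^*-\hat\theta)\le x)-P(\hat\theta-\theta\le x)\right|\to0\quad\text{in probability.}\tag{2.1}$$

The usual factor is $\kappa=\{\lambda/(1-\lambda)\}^{1/2}$ in (a), which is one for half-samples, and $\kappa=1$ in (b).

For a statistic $T$, a resampled value $T^*$ and a nonrandom distribution $D$, we write

$$P^*(T^*-T\in\cdot\,)\Rightarrow D\tag{2.2}$$

if the Lévy distance between the two sides tends to zero in probability. Point masses are counted as normal distributions.

There are integers $k=k_n$ with $k/n\to\lambda$ and $P(|S|>k)\to0$. Replacing $S$ by the empty set and $T^*$ by zero when $|S|>k$ changes $P^*$ by $o(1)$ in total variation, uniformly in the data. We therefore assume $|S|\le k$ in the proofs. Then

$$P(I\subset S)\le(k/n)^{|I|}\quad\text{for all }I\subset\{1,\dots,n\}.\tag{2.3}$$

## 3. Consistency and asymptotic normality

**THEOREM 3.1.** *In the i.i.d. case, suppose (2.1) holds for a scheme with fraction $\lambda\in(0,1)$. Then there are constants $\mu_n$ and $\sigma_n\ge0$ such that, with $Z$ standard normal,*

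$$\sup_x\left|P(\hat\theta\le x)-P(\mu_n+\sigma_nZ\le x)\right|\to0.$$

Thus the bootstrap and the half-sample method are inconsistent for every estimator which has a non-normal limit under some normalization. Since triangular arrays are allowed, the theorem is also uniform. Given the scheme, the factors $\kappa_n$ and $\epsilon>0$, there are $\delta>0$ and $n_0$ with the following property. If $n\ge n_0$ and the distance in (2.1) has mean at most $\delta$, then the law of $\hat\theta$ is within $\epsilon$ of a normal law, whatever the population and the estimator.

The theorem rests on two results, neither of which assumes consistency. They are proved in the Appendix.

**THEOREM 3.2.** *Let the observations be independent. Suppose that, for some $R>0$ and $\delta<(1-\lambda)/3$,*

$$P\{P^*(|T^*-T|>R)\le\delta\}\to1.\tag{3.1}$$

*Then for every $z>0$ there is a constant $C$ such that*

$$\limsup_{n\to\infty}P(|T-\operatorname{med}T|>x)\le Ce^{-zx}\quad\text{for all }x>0.$$

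*In particular, $T-\operatorname{med}T$ is tight, and its limit laws have exponential moments of all orders.*

Note that (2.2) implies (3.1).

**THEOREM 3.3.** *In the i.i.d. case, suppose (2.2) holds and $\int e^{zx}D(dx)<\infty$ for all real $z$. Then every subsequential limit law of $T-\operatorname{med}T$ is normal.*

PROOF OF THEOREM 3.1. It suffices to find, within any subsequence, a further one along which the conclusion holds. Let $[c_n-r_n,c_n+r_n]$ be a shortest closed interval containing $\hat\theta-\theta$ with probability at least $1-(1-\lambda)/4$. We may assume that either $r_n>0$ for all $n$ or $r_n=0$ for all $n$. In the second case redefine $r_n$ as a positive number so small that

$$P(0<|\hat\theta-\theta-c_n|\le nr_n)\le1/n.\tag{3.2}$$

Put

$$T=\frac{\hat\theta-\theta-c_n}{r_n},\qquad T^*=\frac{\hat\theta^*-\theta-c_n-c_n/\kappa_n}{r_n}.$$

By (2.1), the Kolmogorov distance between the conditional law of $\kappa_n(T^*-T)$ and the law of $T$ tends to zero in probability. Since $P(|T|>1)\le(1-\lambda)/4$, condition (3.1) holds with $R=2/\kappa$, and $|\operatorname{med}T|\le1$. So $T$ is tight by Theorem 3.2.

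In the second case, tightness and (3.2) give $P(\hat\theta=\theta+c_n)\to1$, and we take $\sigma_n=0$.

In the first case, pass to a subsequence along which $T$ converges in law to some $X$. By Theorem 3.2, $X$ has all exponential moments. Now (2.2) holds with $D$ the law of $X/\kappa$, so $X$ is normal by Theorem 3.3. It is not degenerate, by the minimality of $r_n$. Pólya's theorem completes the proof. ∎

## 4. The variance of the resampling distribution

In this section the observations need not be identically distributed. The *projection* of a square integrable statistic $U$ is $L=\sum_ig_i(X_i)$, where $g_i(X_i)=E(U\mid X_i)-EU$. Write $L_S=\sum_{i\in S}g_i(X_i)$.

The next result uses the variance comparison of Hoeffding (1948) and Efron and Stein (1981). Theorem 3.2 makes it available with no moment assumption on $T$.

**THEOREM 4.1.** *Let the observations be independent. Suppose $T$ converges in law to $G$, and (2.2) holds, where $D$ has mean $d$ and finite variance $v$. Then $G$ has a finite mean $b$ and variance $\sigma^2$. There is a statistic $U=T+o_p(1)$, with $U^2$ uniformly integrable, whose projection $L$ satisfies*

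$$(\lambda^{-1}-1)\sigma_1^2+(\lambda^{-2}-1)(\sigma^2-\sigma_1^2)\le v\tag{4.1}$$

*for every limit point $\sigma_1^2$ of $\operatorname{Var}L$. In particular,*

$$\sigma^2\le\frac{\lambda}{1-\lambda}\,v.\tag{4.2}$$

*If equality holds in (4.2), then $\operatorname{Var}L\to\sigma^2$ and*

$$T=b+L+o_p(1),\qquad T^*=b+d+\lambda^{-1}L_S+o_p(1).\tag{4.3}$$

PROOF. The moments of $G$ are finite by Theorem 3.2. By (2.2), $T$ and $T^*-T$ are asymptotically independent, so $T^*$ converges in law to the convolution $G*D$.

Let $Y=T^*1\{|T^*|\le B_n\}$, where $B_n\to\infty$ so slowly that $EY^2$ tends to the second moment of $G*D$. Then $P(Y\ne T^*)\to0$, the sequence $Y^2$ is uniformly integrable, and $\operatorname{Var}Y\to\sigma^2+v$.

Put $U=E^*Y-d$. Since $E^*(Y-T)^2=O_p(1)$, (2.2) gives $E^*(Y-T)\to d$ in probability, that is, $U=T+o_p(1)$. By Jensen's inequality $U^2$ is uniformly integrable. Hence $EU\to b$ and $\operatorname{Var}U\to\sigma^2$.

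Let $U-EU=\sum_{I\neq\emptyset}u_I$ be Hoeffding's decomposition. Given $S$, integration over an $X_i$ with $i\in I\setminus S$ shows that $E(Yu_I1\{I\not\subset S\})=0$. Therefore

$$E(Yu_I1\{I\subset S\})=E(Yu_I)=Eu_I^2.\tag{4.4}$$

Put

$$V=\sum_{\emptyset\ne I\subset S}(n/k)^{|I|}u_I,\qquad s=\sum_{I\ne\emptyset}(n/k)^{|I|}Eu_I^2.$$

Then $EV=0$, $E(YV)=s$ by (4.4), and $EV^2\le s$ by (2.3). The Cauchy–Schwarz inequality gives $s\le\operatorname{Var}Y$. On the other hand,

$$s\ge(n/k)\operatorname{Var}L+(n/k)^2(\operatorname{Var}U-\operatorname{Var}L).$$

This proves (4.1), and (4.2) follows because $\sigma_1^2\le\sigma^2$.

If equality holds in (4.2), then (4.1) forces $\operatorname{Var}L\to\sigma^2$. So $\operatorname{Var}(U-L)\to0$, which gives the first part of (4.3). Also $\operatorname{Var}Y\to\sigma^2/\lambda$, and by (4.4),

$$E(Y-EY-\lambda^{-1}L_S)^2=\operatorname{Var}Y-\frac2\lambda\operatorname{Var}L+\frac{E|S|}{n\lambda^2}\operatorname{Var}L\to0.$$

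This gives the second part. ∎

For half-sample quantiles, $v/\sigma^2-1$ is the limit of the heterogeneity factor studied by Babu (1992). By (4.2), this factor is nonnegative for every statistic satisfying the hypotheses with $\sigma>0$. It vanishes only if the statistic is asymptotically linear with individually centered terms, as in (4.3).

Applying Theorems 3.2, 3.3 and 4.1 along subsequences, we obtain the following.

**COROLLARY 4.1.** *In the i.i.d. case, suppose (2.2) holds with $D=N(d,v)$, $v>0$. Then for every $x>0$,*

$$\liminf_{n\to\infty}P\left(|T-\operatorname{med}T|\le x\sqrt{\lambda v/(1-\lambda)}\right)\ge2\Phi(x)-1.$$

So whenever the half-sample histogram has a nonrandom, nondegenerate normal limit, the normal interval based on its spread is asymptotically valid for the median of the sampling distribution. The same is true for the bootstrap after the width is multiplied by $\sqrt{e-1}\approx1.31$. Coverage of a prescribed parameter requires, in addition, that the bias be negligible.

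## 5. Consistency and asymptotic linearity

Let $\tau_n>0$ be normalizing constants. In this section consistency means that, for some distribution $G$,

$$\tau_n(\hat\theta-\theta)\to G\ \text{ in law},\qquad P^*(\kappa\tau_n(\hat\theta^*-\hat\theta)\in\cdot\,)\Rightarrow G.\tag{5.1}$$

**THEOREM 5.1.** *In the i.i.d. case, let $\kappa=\{\lambda/(1-\lambda)\}^{1/2}$. Then (5.1) holds if and only if there are constants $b$, $\sigma^2$ and functions $g_n$ such that*

$$Eg_n(X_1)=0,\qquad nEg_n^2(X_1)\to\sigma^2,\qquad nE\big(g_n^2(X_1)1\{|g_n(X_1)|>\epsilon\}\big)\to0\tag{5.2}$$

*for every $\epsilon>0$, and*

$$\begin{aligned}\tau_n(\hat\theta-\theta)&=b+\sum_{i=1}^ng_n(X_i)+o_p(1),\\ \tau_n(\hat\theta^*-\theta)&=b+\frac b\kappa+\frac1\lambda\sum_{i\in S}g_n(X_i)+o_p(1).\end{aligned}\tag{5.3}$$

*In that case $G=N(b,\sigma^2)$.*

For half-samples, (5.3) says that the two estimators have the same influence function and that any asymptotic bias doubles when the sample is halved. Sufficiency is essentially the result of Wu (1990). The new part is necessity.

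PROOF. Put $T=\tau_n(\hat\theta-\theta)$ and $T^*=\tau_n(\hat\theta^*-\theta)$. Under (5.1), Theorem 3.2 shows that $G$ has all exponential moments, and Theorem 3.3 then gives $G=N(b,\sigma^2)$. Thus $d=b/\kappa$ and $v=\sigma^2(1-\lambda)/\lambda$, so equality holds in (4.2).

The statistic $U$ constructed in Theorem 4.1 is now symmetric. Its projection is therefore $L=\sum g_n(X_i)$ for a single function $g_n$, and (4.3) becomes (5.3). Since $L$ tends in law to $N(0,\sigma^2)$ and $\operatorname{Var}L\to\sigma^2$, the Lindeberg–Feller theorem gives (5.2).

Conversely, (5.2) implies that $L=\sum g_n(X_i)$ tends in law to $N(0,\sigma^2)$, and that $\sum g_n^2(X_i)\to\sigma^2$ and $\max_i|g_n(X_i)|\to0$ in probability. By the central limit theorem for finite populations (Hájek (1960)),

$$P^*(L_S-|S|L/n\in\cdot\,)\Rightarrow N(0,\lambda(1-\lambda)\sigma^2).$$

Together with (5.3), this gives (5.1). ∎

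Normality alone does not make the bootstrap consistent; see Abadie and Imbens (2008) and Lin and Han (2024). The next theorem gives a further necessary condition.

**THEOREM 5.2.** *In the i.i.d. case, suppose (5.1) holds for the bootstrap with $\kappa=1$ and a nondegenerate $G$. Then $G=N(b,\sigma^2)$, and $\tau_n(\hat\theta-\theta)=U+o_p(1)$ for a statistic $U$ with $\operatorname{Var}U\to\sigma^2$ whose projection satisfies*

$$\liminf_{n\to\infty}\frac{\operatorname{Var}L}{\operatorname{Var}U}\ge4-e-\frac2e=0.5459\ldots.\tag{5.4}$$

*If $\operatorname{Var}(\tau_n\hat\theta)\to\sigma^2$, one may take $U=\tau_n(\hat\theta-\theta)$.*

PROOF. Normality follows as before. With $v=\sigma^2$, (4.1) reads $\sigma_1^2/\sigma^2\ge(1-2\lambda^2)/(1-\lambda)$. For $\lambda=1-e^{-1}$ this is (5.4). Under the last assumption, $T=\tau_n(\hat\theta-\theta)$ has uniformly integrable squares, so $E(T-U)^2\to0$. ∎

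## 6. Examples

*Example 6.1. The constants are sharp.* Let the $X_i$ be uniform on $[0,1]$, and let $\phi_0,\phi_1,\dots$ be the Rademacher functions, so that the $\phi_r(X_i)$ are independent signs. For a finite set $A$ of distinct values put

$$Z_1(A)=\frac{\sqrt n}{|A|}\sum_{x\in A}\phi_0(x),\qquad Z_2(A)=\frac{\sqrt{n/2}}{|A|^2}\sum_{r=1}^n\ \sum_{x,y\in A,\ x\ne y}\phi_r(x)\phi_r(y).$$

Let $T$, $T^*$ and $T^{**}$ be $\alpha Z_1+\beta Z_2$ evaluated at the distinct values of the sample and of two independent resamples.

Condition on the index sets. Then $Z_1$ and $Z_2$ are independent, and the covariance of $Z_j(A)$ and $Z_j(A')$ is asymptotically $\{n|A\cap A'|/(|A||A'|)\}^j$. Apply Lyapounov's theorem to the sum over $x$ in $Z_1$ and to the sum over $r$ in $Z_2$. It shows that $T$, $T^*-T$ and $T^{**}-T$ are asymptotically independent centered normal variables. The first has variance $\alpha^2+\beta^2$, and the others have variance

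$$v=(\lambda^{-1}-1)\alpha^2+(\lambda^{-2}-1)\beta^2.$$

Hence $E\{E^*f(T^*-T)-\int f\,dD\}^2\to0$ for bounded continuous $f$, where $D=N(0,v)$. So (2.2) holds, with equality in (4.1).

The choice $\beta=0$ gives equality in (4.2). The choice $\alpha^2=1-\beta^2=4-e-2/e$ gives a nonlinear statistic for which the bootstrap is consistent, with equality in (5.4). The half-sample method is inconsistent for it.

*Example 6.2. Theorem 3.3 needs all exponential moments.* Let the $X_i$ be uniform on $[0,1]$, and call an observation rare if it is below $1/n$. Let $T$ indicate that the sample contains a rare observation. Let $q(x)$ be the density proportional to $2^{-|x|}$.

In Hartigan's scheme, give $T^*$ the density $q(x)$ if the subsample contains an even number of rare observations, and the density $2q(x-1)-q(x)\ge0$ otherwise. When $T=1$ the two parities are equally likely. So $T^*-T$ has conditional density $q$ for every sample, although $T$ has a nondegenerate two-point limit.

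*Example 6.3. Theorem 3.1 needs identical distributions.* Let $n$ be even, let $X_1$ be a symmetric random sign, and let the other observations be zero. For the sample mean and the half-sample method, $n\hat\theta$ is a symmetric sign, and so is $n(\hat\theta^*-\hat\theta)$ given the data. The method is exact, and the limit is not normal.

## Appendix

Fix $p\in(\lambda,1)$. We first extend the scheme to any finite collection $\eta$ of labelled observations. Retain each $x\in\eta$ independently with probability $p$, and let $\omega_x$ indicate that $x$ is retained. If at least $k$ points are retained, draw from them a uniform subset whose size has the law of $|S|$, and generate $T^*$ from it. Otherwise put $T^*=0$.

Write $P_\eta$ and $E_\eta$ for this experiment. When $\eta$ is the sample, the laws of $T^*$ under $P_\eta$ and $P^*$ differ in total variation by at most $P(\mathrm{Bin}(n,p)<k)=o(1)$.

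For a function $F$ of such collections and $I\subset\eta$, put

$$\Delta_IF(\eta)=\sum_{J\subset I}(-1)^{|J|}F(\eta\setminus J),\qquad M_r(F)=\Big(\sum_{|I|\le r}(\Delta_IF)^2\Big)^{1/2}.$$

Here $\Delta_\emptyset F=F$. We write $\Delta_x$ and $\Delta_{xy}$ when $I$ has one or two points.

**LEMMA A.1.** *Let $h(\eta)=E_\eta f$, where $f$ is a bounded function of $T^*$. Then*

$$h(\eta\setminus J)=E_\eta\Big(f\prod_{x\in J}\frac{1-\omega_x}{1-p}\Big),\tag{A.1}$$

$$\sum_{|I|=r}(\Delta_Ih)^2\le\Big(\frac p{1-p}\Big)^rE_\eta f^2.\tag{A.2}$$

PROOF. The experiment for $\eta\setminus J$ is the experiment for $\eta$ conditioned on $\omega_x=0$ for all $x\in J$. This is (A.1). It follows that

$$\Delta_Ih=E_\eta\Big(f\prod_{x\in I}\frac{\omega_x-p}{1-p}\Big).$$

The products are orthogonal, with second moments $\{p/(1-p)\}^{|I|}$. So (A.2) is Bessel's inequality. ∎

PROOF OF THEOREM 3.2. We use two inequalities for a bounded function $W$ of independent variables. Let $W_i$ be any bounded function not depending on the $i$-th variable, let $\psi(y)=e^y-y-1$, and let $M(u)=Ee^{uW}$. Then

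$$\operatorname{Var}W\le\sum_iE(W-W_i)^2,\tag{A.3}$$

$$uM'(u)-M(u)\log M(u)\le\sum_iE\{e^{uW}\psi(-u(W-W_i))\}.\tag{A.4}$$

These are the Efron–Stein inequality and the modified logarithmic Sobolev inequality (Boucheron *et al.* (2013), Theorems 3.1 and 6.6).

By a common affine change of $T$ and $T^*$, assume that $\operatorname{med}T=0$ and $R=1/3$. Take $\lambda<p<1-3\delta$, and let $\eta$ be the sample. The event

$$\Omega_n=\{P_\eta(|T^*-T|>1/3)\le(1-p)/3\}$$

has probability tending to one.

Let $\chi$ equal zero on $[0,1/3]$, equal one on $[2/3,1]$, and be linear in between. For a fixed integer $m\ge1$ put

$$W=\sum_{l=1}^m\chi\big(P_\eta(T^*>l)\big),$$

and let $W_i$ be the same expression with $X_i$ deleted from $\eta$.

By (A.1), a deletion multiplies any probability by at most $1/(1-p)$. So on $\Omega_n$, the $l$-th terms of $W$ and of every $W_i$ are zero if $l>T+1/3$, and are one if $l<T-1/3$. At most one integer $l$ remains. With $c=9p/(1-p)$, (A.2) gives

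$$|W-W_i|\le1,\qquad\sum_i(W-W_i)^2\le c\qquad\text{on }\Omega_n.$$

Off $\Omega_n$ the same bounds hold with $m$ and $cm^2$ in place of $1$ and $c$.

By (A.3), $\operatorname{Var}W\le c+o(1)$. Since $W=0$ on $\Omega_n\cap\{T\le0\}$, it follows that $(EW)^2\le2c+o(1)$.

Next, $\psi(y)\le y^2e^{|y|}$, and $M(u)\ge1$ for $u>0$. So (A.4) gives

$$\frac d{du}\,\frac{\log M(u)}u\le ce^u+cm^2e^{2um}P(\Omega_n^c).$$

Integrating over $(0,z]$, and using $u^{-1}\log M(u)\to EW$ as $u\downarrow0$, we get

$$\limsup_{n\to\infty}\log M(z)\le z\sqrt{2c}+cze^z.$$

This bound does not depend on $m$. Since $W=m$ on $\Omega_n\cap\{T>m+1\}$, Markov's inequality gives $\limsup_nP(T>m+1)\le Ce^{-zm}$. The lower tail is treated by changing signs. ∎

From now on $\eta$ is a Poisson process with finite intensity measure $\mu$. For bounded functionals $F$ and $H$ put

$$F^{[j]}(x_1,\dots,x_j)=E\,\Delta_{\{x_1,\dots,x_j\}}F(\eta\cup\{x_1,\dots,x_j\}),\qquad w_j(F,H)=\frac1{j!}\int F^{[j]}H^{[j]}\,d\mu^j,$$

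with $w_0(F,H)=EF\,EH$. The Fock space identity (Last and Penrose (2011), Theorem 1.1) states that $E(FH)=\sum_{j\ge0}w_j(F,H)$.

By the Mecke formula, the expectation of a sum over $r$-point subsets of $\eta$ is $1/r!$ times the $\mu^r$-integral of the expected summand with those points added to $\eta$. Applying the Fock space identity under this integral gives

$$E\sum_{|I|=r}\Delta_IF\,\Delta_IH=\sum_{j\ge r}\binom jrw_j(F,H).\tag{A.5}$$

In particular, we have the Poincaré inequality $\operatorname{Var}F\le E\sum_x(\Delta_xF)^2$.

Let $a$ be the vector with entries $a_x=\Delta_xF$, $x\in\eta$. Let $A$ be the symmetric matrix with entries $A_{xy}=\Delta_{xy}F$ and zero diagonal. Write $|a|$ for the Euclidean norm, $\|A\|$ for the operator norm and $\|A\|_2$ for the Frobenius norm.

The next lemma is a version, for deletion differences, of the second order Poincaré inequalities of Chatterjee (2009) and Last *et al.* (2016). Its proof follows their strategy.

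**LEMMA A.2.** *Let $F=F_n$ be Poisson functionals such that $M_2(F)$ is bounded for each $n$, and each moment of $M_2(F)$ is bounded in $n$. If $\max_x|a_x|\to0$ and $\|A\|\to0$ in probability, then every subsequential limit law of $F$ is normal.*

PROOF. Fix $s\in(0,1)$. Mark each point independently with probability $s$, let $\eta_s$ consist of the marked points, and put $F_s=E(F\mid\eta_s)$. Regard $F$ and $F_s$ as functionals of the marked Poisson process. Define $b$ and $B$ from $F_s$ as $a$ and $A$ were defined from $F$.

Entries of $b$ and $B$ involving an unmarked point are zero. Since marked and unmarked points form independent processes, the other entries are the conditional expectations, given $\eta_s$, of those of $a$ and $A$. By Jensen's inequality, all moments of $|b|$ and $\|B\|_2$ are bounded, and $\|B\|\le E(\|A\|\mid\eta_s)$. Thus $\max|a_x|$, $\|A\|$ and $\|B\|$ tend to zero in every $L^q$, $q<\infty$.

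Let $\Gamma=\sum_xa_xb_x$. Deleting $y$ changes $a_x$ to $a_x-A_{xy}$ and $b_x$ to $b_x-B_{xy}$. Hence

$$\Delta_y\Gamma=a_yb_y+(Ab)_y+(Ba)_y-\sum_xA_{xy}B_{xy}.$$

Each column of $A$ has length at most $\|A\|$. The Poincaré inequality therefore gives

$$\operatorname{Var}\Gamma\le4E\left\{|b|^2\max_xa_x^2+\|A\|^2|b|^2+\|B\|^2|a|^2+\|A\|^2\|B\|_2^2\right\}\to0.\tag{A.6}$$

The kernel $F_s^{[j]}$ equals $F^{[j]}$ if all its arguments are marked, and is zero otherwise. So $w_j(H,F_s)=s^jw_j(H,F)$ for any bounded $H$ which ignores the marks. By (A.5), extended linearly to complex $H$,

$$J_H(s):=\frac1sE\sum_x(\Delta_xH)\,b_x=\sum_{j\ge1}js^{j-1}w_j(H,F).$$

Consequently,

$$\int_0^1J_H(s)\,ds=E(HF)-EH\,EF,\qquad|J_H(s)|^2\le E|a|^2\;E\sum_x|\Delta_xH|^2.\tag{A.7}$$

Take $H=e^{itF}$. Then $|\Delta_xH|\le|ta_x|$ and $|\Delta_xH-ita_xH|\le t^2a_x^2/2$. Also

$$E\sum_xa_x^2|b_x|\le E\big(|a|\,|b|\max_x|a_x|\big)\to0.$$

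With (A.6), this gives, for each fixed $s$,

$$J_H(s)=\frac{it}sE(H\Gamma)+o(1)=it\,EH\,J_F(s)+o(1).$$

By (A.7) and bounded convergence,

$$E\{(F-EF)e^{itF}\}=it\operatorname{Var}(F)\,Ee^{itF}+o(1).$$

The moments of $F$ are bounded. So the characteristic function $\varphi$ of a limit law with mean $\mu_0$ and variance $\sigma^2$ satisfies $\varphi'(t)=(i\mu_0-\sigma^2t)\varphi(t)$, and the law is normal. ∎

PROOF OF THEOREM 3.3. Subtract $\operatorname{med}T$ from $T$ and $T^*$, and pass to a subsequence along which $T$ has a limit law $G$.

*Step 1. Truncation.* By Theorem 3.2 and the hypothesis, the limit law $G*D$ of $T^*$ has all exponential moments. By a diagonal argument, we can let $B_n\to\infty$ so slowly that $Y=T^*1\{|T^*|\le B_n\}$ satisfies

$$\sup_nEe^{z|Y|}<\infty\quad\text{for every }z>0.\tag{A.8}$$

Then (2.2) holds with $Y$ in place of $T^*$, and $E^*e^{z|Y-T|}=O_p(1)$ for every $z$. Hence the conditional mean and the conditional exponential moments of $Y-T$ converge in probability to those of $D$. With $d$ the mean of $D$ and $\gamma(z)=\int e^{z(x-d)}D(dx)$, we obtain

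$$E^*Y=T+d+o_p(1),\qquad E^*e^{zY}=\gamma(z)\exp(zE^*Y)+o_p(1).\tag{A.9}$$

*Step 2. Passage to a Poisson sample.* Extend the sample to an i.i.d. sequence. Let $N$ be an independent Poisson variable with mean $n$, and let $\eta=\{X_1,\dots,X_N\}$. We claim that, for $f=Y$ or $f=e^{zY}$,

$$E_\eta f-E^*f\to0\quad\text{in probability.}\tag{A.10}$$

Consider the symmetric kernel of degree $k$ whose value is the mean of $f$ when $S$ is drawn from its $k$ arguments. Let $U_m$ be the corresponding $U$-statistic on $X_1,\dots,X_m$. Then $U_n=E^*f$. Hoeffding's variance formula gives

$$\operatorname{Var}U_m=\sum_{j=1}^kV_j\binom kj\Big/\binom mj,\qquad V_j\ge0,\quad\sum_jV_j\le Ef^2=O(1).$$

For $k\le m<m'$, $U_{m'}$ is the symmetrization of $U_m$. So

$$E(U_m-U_{m'})^2=\operatorname{Var}U_m-\operatorname{Var}U_{m'}\le Ef^2\max_{j\le k}\Big(\frac km\Big)^j\Big\{1-\binom mj\Big/\binom{m'}j\Big\}.$$

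This tends to zero uniformly for $m,m'$ within $n^{2/3}$ of $n$. Indeed, $k/m$ stays away from one, and the last factor tends to zero for each fixed $j$. Thus $U_N-U_n\to0$ in probability. The probability of retaining fewer than $k$ points of $\eta$ tends to zero, and (A.10) follows.

Now fix a real $z\ne0$, and define the functionals

$$F=E_\eta Y,\qquad h=E_\eta e^{zY},\qquad\tilde h=\gamma(z)e^{zF},\qquad\rho=h-\tilde h.$$

They are bounded for each $n$, and by (A.8) all their moments are bounded in $n$. By (A.9) and (A.10),

$$F=T+d+o_p(1),\qquad E\rho^2\to0.\tag{A.11}$$

It remains to check that $F$ satisfies the hypotheses of Lemma A.2.

*Step 3. The differences of $\rho$ are small.* By (A.2),

$$M_3(F)\le C(E_\eta Y^2)^{1/2},\qquad M_3(h)\le C(E_\eta e^{2zY})^{1/2},$$

where $C$ depends only on $p$. Since $y\mapsto\cosh(c\sqrt y)$ is convex, (A.8) shows that every exponential moment of $M_3(F)$ is bounded in $n$.

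For any two functionals we have the product rule

$$\Delta_I(H_1H_2)=\sum_{J\cup J'=I}(-1)^{|J\cap J'|}\,\Delta_JH_1\,\Delta_{J'}H_2.$$

It has at most 27 terms when $|I|\le3$, so $M_3(H_1H_2)\le6M_3(H_1)M_3(H_2)$. Expanding the exponential gives $M_3(e^{zF})\le\exp(6|z|M_3(F))$. Therefore $EM_3(h)^2$, $EM_3(\tilde h)^2$ and $EM_3(\rho)^2$ are bounded.

For $r=1,2$ and any integer $m\ge3$, splitting the series in (A.5) at $j=m$ yields

$$E\sum_{|I|=r}(\Delta_I\rho)^2\le m^2E\rho^2+\frac6{m-2}\,EM_3(\rho)^2.$$

Let $n\to\infty$ and then $m\to\infty$. By (A.11),

$$EM_2(\rho)^2\to0.\tag{A.12}$$

Since $1/\tilde h=O_p(1)$, we also have $h/\tilde h\to1$ in probability.

*Step 4. No point or pair of points is influential.* Let $|J|\le2$. By (A.1), $h(\eta\setminus J)\le(1-p)^{-2}h(\eta)$. Also $|\rho(\eta\setminus J)|\le2M_2(\rho)$. Dividing $\tilde h(\eta\setminus J)$ by $\tilde h(\eta)$ and using (A.12), we get

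$$\max_{|J|\le2}\exp\{z(F(\eta\setminus J)-F(\eta))\}\le(1-p)^{-2}+o_p(1).$$

This holds for every $z$ of either sign, and $F$ does not depend on $z$. Hence

$$\max_x|a_x|\to0,\qquad\max_{x,y}|A_{xy}|\to0\qquad\text{in probability.}\tag{A.13}$$

*Step 5. The operator norm of $A$.* For a functional $H$, let $K(H)$ be the matrix with zero diagonal and off-diagonal entries

$$K_{xy}(H)=H(\eta)H(\eta\setminus\{x,y\})-H(\eta\setminus\{x\})H(\eta\setminus\{y\})=H\Delta_{xy}H-\Delta_xH\,\Delta_yH.$$

Let $Q$ have density $e^{zY}/h$ with respect to $P_\eta$. By (A.1), for $x\ne y$,

$$K_{xy}(h)=\frac{h^2}{(1-p)^2}\operatorname{Cov}_Q(\omega_x,\omega_y).$$

The covariance matrix of the $\omega_x$ is nonnegative definite, and its diagonal entries are at most $1/4$. So for every unit vector $u$,

$$u'K(h)u\ge-\frac{h^2}{4(1-p)^2}.\tag{A.14}$$

This is a discrete counterpart of the known lower bound for the Hessian of the logarithm of a Gaussian convolution; see Eldan and Lee (2018).

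On the other hand,

$$K_{xy}(\tilde h)=\tilde h^2e^{-z(a_x+a_y)}(e^{zA_{xy}}-1).$$

By (A.13) and $\|A\|_2=O_p(1)$, it follows that $\|\tilde h^{-2}K(\tilde h)-zA\|_2\to0$ in probability. The second expression for $K$ and (A.12) give

$$\|K(h)-K(\tilde h)\|_2\le3M_2(\rho)\{M_2(h)+M_2(\tilde h)\}\to0\quad\text{in probability.}$$

Combining these with (A.14) and $h/\tilde h\to1$, we obtain

$$\min_{|u|=1}z\,u'Au\ge-\frac1{4(1-p)^2}-o_p(1).$$

Applying this to $z$ and $-z$ gives

$$\|A\|\le\frac1{4|z|(1-p)^2}+o_p(1).$$

Since $z$ is arbitrary, $\|A\|\to0$ in probability.

Lemma A.2 now shows that the limit law of $F$ is normal. By (A.11), so is $G$. ∎
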